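# The Convex-Concave Procedure for Nested-CVaR Shortest Paths Takes $N^{(1-o(1))N}$ Iterations in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi, Dixit, Burdick, and Ames cast risk-averse stochastic shortest path planning as a difference convex program and solve it with a variant of the convex-concave procedure (CCP). We determine the worst-case iteration count of the basic CCP, in exact arithmetic, for nested conditional value-at-risk (CVaR) on risk-transient problems with $N$ states. The procedure always reaches the optimum within $N^N$ iterations. At every confidence level, we construct a Markov chain on which it is still wrong by a factor $2^N$ after $(c_0N/\log^4N)^N$ iterations, when started from the risk-neutral solution. For a rational confidence level, the chain has polynomial encoding length. For entropic value-at-risk (EVaR), we show that no bound in terms of $N$ exists.

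## I. Introduction

A stochastic shortest path (SSP) problem asks for a policy that steers a Markov decision process (MDP) to a goal at least expected cost [2]. When rare failures matter, the expectation can be replaced by a nested coherent risk measure [3], [4]. Ahmadi *et al.* [1] write the resulting Bellman equation as a difference convex program (DCP). They solve it with a variant of CCP [6] and report running times of a few seconds on rover maps. It is natural to ask what guarantee such a method can have.

On this DCP, an iteration of CCP fixes the currently worst transition probabilities and solves a risk-neutral problem. This is the total-cost form of the first semismooth Newton method of Gargiani *et al.* [7]. With a single action, it is Ruszczyński's Newton method for policy evaluation [3], which is also Howard's policy iteration for an adversary.

For a fixed discount factor, that iteration is strongly polynomial on $L_1$ and $L_\infty$ robust Markov chains [8]. In general, policy iteration can take exponential time, as shown by Friedmann [9] for games and by Fearnley [10] and Hollanders *et al.* [11] for MDPs. Zhong and Ye [12] recently obtained $2^{\Omega(N)}$ iterations on deterministic MDPs with two actions. These lower bounds are singly exponential in $N$. They also design the actions freely, whereas under CVaR one transition row determines all of the adversary's options at a state.

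In this paper, we show that the worst case for CVaR is factorial. A CCP step depends only on how the current value function orders the states, which gives an upper bound of $N^N$ iterations. Our main result is a matching lower bound of $N^{(1-o(1))N}$. It holds at every confidence level, from the risk-neutral starting point, and with only one action per state.

The lower bound concerns the algorithm. The nested CVaR of a risk-transient chain can be found with one linear program, and discounted robust MDPs with $(s,a)$-rectangular polyhedral uncertainty are solvable in polynomial time [14].

We borrow three ideas. Our ladders play the role of the deceleration lanes of [9], [10]. Hiding a large gain behind an almost certain self-loop is due to [10]. Counting orderings of values follows Gimbert and Horn [13]. The new ingredient is a counter that stores $(1-o(1))\log_2N$ bits per state.

Section II fixes the model. Section III states the problem and proves the upper bound. Section IV states the lower bound and reduces it to a combinatorial construction, which Section V supplies. Section VI concludes, and the Appendix treats EVaR.

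**Notation:** Vector inequalities are componentwise. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. Logarithms are natural unless a base is shown.

## II. Preliminaries

**Definition 1 (MDP).** An MDP has $N\ge2$ states, finitely many actions, transition probabilities $T(s'|s,\alpha)$, costs $c(s,\alpha)\ge0$, an initial state $s_0$, and an absorbing cost-free goal $s^g$. A *chain* is an MDP with one action. All value functions vanish at $s^g$.

Fix a confidence level $\varepsilon\in(0,1)$. The one-step risk of $J$ at $(s,\alpha)$ is
$$\sigma(J,s,\alpha)=\max_{q\in\mathcal Q(s,\alpha)}\sum_{s'}q(s')J(s').$$
For $\mathrm{CVaR}_\varepsilon$, the envelope $\mathcal Q(s,\alpha)$ consists of the distributions $q\le T(\cdot|s,\alpha)/\varepsilon$ [15]. We call $T(s'|s,\alpha)/\varepsilon$ the *cap* of $s'$. The maximizers are exactly the distributions that fill the caps in decreasing order of $J$, sharing arbitrarily among ties. For $\mathrm{EVaR}_\varepsilon$, the envelope is the ball $\mathrm{KL}(q\,\|\,T(\cdot|s,\alpha))\le\log(1/\varepsilon)$ [16].

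A *kernel* $Q$ selects one element of each envelope. It is *worst-case at $J$* if every selected element attains $\sigma(J,s,\alpha)$. Define
$$\mathfrak DJ(s)=\min_\alpha\big[c(s,\alpha)+\sigma(J,s,\alpha)\big],$$
and let $\mathfrak D_Q\le\mathfrak D$ be the risk-neutral Bellman operator with transitions $Q$.

Reachability of the goal under $T$, as assumed in [1], does not make the nested risk finite [4], [5, Prop. C.1]. We use the following form of the condition in [4].

**Assumption 1 (Risk Transience).** Under every kernel and stationary policy, the goal is reachable from every state.

**Lemma 1.** *Under Assumption 1, $\mathfrak D$ and $\mathfrak D_Q$ have unique fixed points $J^*$ and $J_Q$. Moreover, $J\le\mathfrak DJ$ implies $J\le J^*$, and $J\le\mathfrak D_QJ$ implies $J\le J_Q$. In particular, $J_Q\le J^*$.*

*Proof.* No nonempty set of non-goal states is closed under any kernel and policy. Hence the states can be listed, goal first, so that every envelope distribution at a non-goal state gives positive probability to earlier states. By compactness, this probability is at least some $\eta>0$.

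For any $J,J'$, we have $\mathfrak DJ-\mathfrak DJ'\le P(J-J')$, where $P$ is the transition matrix of some kernel and policy on the non-goal states. A product of $N$ such matrices has norm at most $1-\eta^N$, so $\mathfrak D^N$ is a contraction. If $J\le\mathfrak DJ$, monotonicity gives $J\le\mathfrak D^kJ\to J^*$. The same argument applies to $\mathfrak D_Q$. ∎

The function $J^*=\lim_k\mathfrak D^k0$ is the optimal nested risk [4], and $J_T$ is the risk-neutral value.

## III. Problem Formulation

The DCP of [1] is
$$\text{maximize }\sum_sJ(s)\quad\text{subject to}\quad J(s)\le c(s,\alpha)+\sigma(J,s,\alpha)\quad\forall s,\alpha.\tag{1}$$
We use the exact $\sigma$, rather than the implementation in [1] that shares one auxiliary variable among all constraints.

CCP replaces $\sigma$ by a linearization at the current iterate. The subgradients of $\sigma$ are its maximizing distributions. By Lemma 1, a *CCP sequence* is therefore any sequence satisfying
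$$J^{k+1}=J_{Q^k},\qquad Q^k\text{ worst-case at }J^k.\tag{2}$$
The natural start is $J^0=J_T$. This is also the result of one step from $J=0$ with the subgradient $T$.

**Problem 1.** *How many iterations can (2) require on a risk-transient MDP with $N$ states?*

**Proposition 1.** *For CVaR, under Assumption 1, every CCP sequence satisfies $J^k=J^*$ for all $k\ge N^N$, whatever the number of actions.*

*Proof.* For $k\ge1$, we have $J^k\le\mathfrak DJ^k=\mathfrak D_{Q^k}J^k$, so $J^k\le J^{k+1}\le J^*$.

The set of worst-case kernels at $J$ depends only on the ordering, with ties, that $J$ induces on the states. There are fewer than $N^N$ such orderings. Hence two iterates $J^k,J^l$ with $1\le k<l\le N^N$ share one. Then $J^l\le\mathfrak DJ^l=\mathfrak D_{Q^k}J^l$, which gives $J^l\le J^{k+1}\le J^l$. Thus $\mathfrak DJ^l=\mathfrak D_{Q^k}J^{k+1}=J^l$, and $J^l=J^*$. ∎

## IV. A Factorial Lower Bound

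Our main result shows that the exponent in Proposition 1 is asymptotically exact.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. For every $\varepsilon\in(0,1)$ and all large $N$, there is an $N$-state chain such that:*

**(i)** *it is risk-transient for $\mathrm{CVaR}_\varepsilon$, and $T(s^g|s)\ge(1-\varepsilon)/2$ for every $s$;*

**(ii)** *every CCP sequence with $J^0=J_T$ satisfies*
$$0<J^k(s_0)\le2^{-N}J^*(s_0)\qquad\text{for all }k\le\Big(\frac{c_0N}{\log^4N}\Big)^{N};$$

**(iii)** *for fixed rational $\varepsilon$, its data are rational, with encoding length polynomial in $N$.*

The error also affects decisions. Add a new initial state with two actions: enter $s_0$ for free, or reach the goal at cost $2^{1-N}J^*(s_0)$. Throughout the range in (ii), the greedy policy enters $s_0$, and its risk is $2^{N-1}$ times the optimum.

### A. Priority Networks

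Consider a state whose self-loop almost fills the CVaR tail, and whose other successors have rapidly decreasing probabilities. Roughly, a CCP step gives it the value of the first successor that currently has a higher value. We now make this precise.

**Definition 2 (Priority Network).** A priority network has rational data and two kinds of nodes.

- An *affine node* $s$ has an equation $s=a_s+\sum_{e\ne s}a_{se}\,e$, where $a_{se}\ge0$ and $\sum_ea_{se}\le1$. The constant $a_s$ may have either sign.
- A *priority node* has an ordered list of distinct other nodes, its *inputs*. No cycle of inputs consists only of priority nodes.

A *configuration* chooses two inputs of each priority node: a *pointer* and, later in the list, a *backup*. Equating each priority node with its pointer gives a linear system $v=a+Pv$. The configuration is *regular* if $I-P$ is invertible. We then say that $e$ is *above* $s$ if $v(e)>v(s)$, and *below* $s$ if $v(e)<v(s)$.

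**Definition 3 (Run).** A run of length $K$ is a sequence of regular configurations, numbered $0,\dots,K$, such that in every configuration $k<K$ and for every priority node $s$:

- **(R1)** the current backup is above $s$;
- **(R2)** the pointer and backup of configuration $k+1$ are above $s$, and every other input listed before that backup is below $s$ or is the current pointer.

### B. From Networks to Chains

**Lemma 2.** *Suppose a network with $N_0$ nodes has a run of length $K\ge1$, and let $M\ge1$ be an integer. There is a chain with $N_0+2$ states that satisfies Theorem 1(i), and on which every CCP sequence from $J_T$ has*
$$0<J^k(s)\le J^*(s)/M$$
*for all $k\le K$ and all priority nodes $s$. For rational $\varepsilon$, its encoding length is polynomial in those of the network, $M$, and $\varepsilon$.*

*Proof.* Let $H\ge1$ be an integer that bounds every $|a_s|$. Over all regular configurations, let it also bound $\|(I-P)^{-1}\|$, $\|v\|$, and the reciprocal of every nonzero $|v(e)-v(s)|$. By Cramer's rule, $H$ can be chosen with polynomially many bits. Put
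$$\nu=\frac1{16H^3},\qquad\Phi=\frac{2H}\nu,\qquad\Omega=2M\Phi,\qquad\omega=\frac{(1-\varepsilon)\nu}{4\Omega}.$$

*Step 1: the chain.* The states are the nodes, the goal, and a new state $\top$. Append $\top$ to every priority list, and define the following numbers.

- For an affine node, let $w_{se}=(1-\nu)a_{se}$, $c_s=a_s+\Phi(1-\sum_ew_{se})\ge1$, and $\underline w_s=1$.
- Treat $\top$ as an affine state with no inputs, $c_\top=\Omega$, and $\underline w_\top=1$.
- For a priority node, let $w_{se}=\omega^i$ for its $i$th input, $c_s=0$, and $\underline w_s=w_{s\top}$.

With factors $\beta_s\in(0,1]$ to be chosen in Step 4, set
$$c(s)=\beta_sc_s,\qquad T(e|s)=\varepsilon\beta_sw_{se},\qquad T(s|s)=\varepsilon(1-\beta_s\underline w_s).$$
The remaining probability goes to the goal. It is at least $1-\varepsilon-2\omega\ge(1-\varepsilon)/2$.

Under every kernel, an affine state moves to the goal with probability at least $\beta_s\nu$, and a priority state leaves itself with positive probability. Since the priority nodes form no cycle, Assumption 1 holds. Some kernel sends each priority state only to itself and $\top$. Hence $J^*(s)\ge\Omega$ at every priority state.

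*Step 2: evaluation.* Say that a kernel $Q$ *fits* a configuration if:

- each affine row fills all non-goal caps;
- each priority row fills the caps of the pointer and backup, and gives zero to the goal and to all other inputs before the backup.

Let $Q$ fit a regular configuration. Put $J=J_Q$, and put $u=J-\Phi$ on the original nodes. Then $J(\top)=\Omega$, and affine nodes satisfy
$$u(s)=a_s+(1-\nu)\sum_ea_{se}u(e).$$
At a priority node, $J(s)$ is an average of the inputs, with weight at most $2\omega$ outside the pointer. It therefore differs from the value of the pointer by at most $2\omega(2\|u\|+\Omega)$. Consequently,
$$\|u-a-Pu\|\le\nu(\|u\|+1),\qquad\|u-v\|\le H\nu\big(\|u-v\|+H+1\big).$$
This gives
$$\|u-v\|\le\frac1{4H},\qquad0<J(s)<2\Phi\le\Omega\quad\text{on the original nodes.}\tag{3}$$
Every strict comparison in $v$ thus holds in $J$, with a gap of at least $1/(2H)$.

*Step 3: the next kernel.* Suppose $Q$ fits configuration $k<K$. Let $s$ have pointer $e_1$ and backup $e_2$. By (R1) and (3),
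$$\begin{aligned}(1-Q(s|s))\big(J(s)-J(e_1)\big)&=\sum_{e\ne s}Q(e|s)\big(J(e)-J(e_1)\big)\\&\ge Q(e_2|s)\Big(\frac1{2H}-2\omega\Omega\Big)>0.\end{aligned}$$
So the current pointer has strictly smaller $J$-value than $s$.

The caps of the inputs of $s$ sum to less than one. The caps of $s$ and $\top$ sum to one, and $J(\top)>J(s)$. Hence any worst-case row at $J$ fills every input with larger value than $s$, and gives zero to every state with smaller value.

A worst-case affine row fills all non-goal caps, because they sum to at most one and $J>0$ off the goal. By (R2), every worst-case kernel at $J$ fits configuration $k+1$.

*Step 4: the start.* Take the kernel that fits configuration $0$ and whose priority rows use only the pointer, the backup, and the self-loop. Its value $\bar J$ does not depend on the factors $\beta_s$. Put $y(\top)=1$ and $y(s)=\varepsilon\omega^{N_0}\bar J(s)/\Omega$ elsewhere. Then $y$ orders the states as $\bar J$ does.

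We have $c_s\ge1$ at affine states and $w_{s\top}\ge\omega^{N_0}$ at priority states. Thus $c_s+\varepsilon\sum_ew_{se}y(e)\ge y(s)$, and
$$\beta_s=\frac{(1-\varepsilon)\,y(s)}{c_s+\varepsilon\sum_ew_{se}y(e)-\varepsilon\underline w_sy(s)}$$
lies in $(0,1]$. This choice gives $y=c+Ty$, so $J_T=y$.

By Step 3, $Q^0$ fits configuration $1$. By induction, $Q^{k-1}$ fits configuration $k$ for $1\le k\le K$. Now (3), together with $J^0\le1$, gives $0<J^k(s)<2\Phi\le J^*(s)/M$. For rational $\varepsilon$, all numbers used have polynomially many bits. ∎

## V. A Priority Network with a Long Run

Fix integers $m\ge3$ and $n,b\ge2$. We build a counter with $mn$ digits in base $b$, using one priority node per digit and few other nodes. The digits circulate in $m$ words past an adder that handles one word at a time. We first describe the counter as a register machine, and then run it on a network.

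### A. The Counter

Define words $d_t\in\{0,\dots,b\}^n$, indexed by $j=0,\dots,n-1$, by $d_0=\dots=d_{m-1}=0$ and
$$d_{t+m}(j)=d_t(j)-b\,\kappa_t(j)+\kappa_t(j-1).\tag{4}$$
The carry $\kappa_t(j)$ is $1$ if $d_t(j)=b$ and $0$ otherwise. The incoming carry $\kappa_t(-1)$ is $1$ if $m$ divides $t$, and $\kappa_{t-1}(n-1)$ otherwise. The digits remain in $\{0,\dots,b\}$. With $\langle d\rangle=\sum_jb^jd(j)$, let
$$\Psi_t=b^{n(t\bmod m)}\kappa_t(-1)+\sum_{i=t}^{t+m-1}b^{n(i\bmod m)}\langle d_i\rangle .$$

**Lemma 3.** *For $0\le t<mb^{mn}$, we have $\Psi_t=1+\lfloor t/m\rfloor$.*

*Proof.* Clearly $\Psi_0=1$. By (4), $\langle d_{t+m}\rangle=\langle d_t\rangle+\kappa_t(-1)-b^n\kappa_t(n-1)$. Hence $\Psi_{t+1}=\Psi_t$ unless $m$ divides $t+1$. In that case,
$$\Psi_{t+1}=\Psi_t+1-b^{mn}\kappa_t(n-1).$$
A nonzero last term would force $\Psi_t\ge b^{mn}$, whereas induction gives $\Psi_t=(t+1)/m<b^{mn}$. ∎

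The machine has rows $X_0,\dots,X_m,U,V$ of $n$ cells each, and a row $W$ of one cell. Each cell has a fixed *source*. Its content is the *level* of its row plus an *offset*.

A *load* of a row has parameters $(\ell,\theta,F)$ and sets the level to $\ell$. A cell whose source has value $\ell+z$ receives the offset $\lceil z\rceil$ if $z>\theta$, and the default offset $F$ otherwise.

Let $\Delta=8b^2$ and $\Gamma=3\Delta$. Pass $t=0,1,\dots$ consists of instructions $i=0,\dots,m$, which perform the following loads.

| Instruction | Row | Source of cell $j$ | $\ell$ | $\theta$ | $F$ | Resulting offset |
|---|---|---|---|---|---|---|
| $i<m$ | $X_i$ | $X_{i+1}(j)$ | $(t+i)\Gamma$ | $-1$ | $\Delta$ | $d_{t+i}(j)$ |
| $m$ | $X_m$ | $L(j)$ | $(t+m)\Gamma$ | $-1$ | $\Delta$ | $d_{t+m}(j)$ |
| $0$ | $W$ | $U(n-1)$ | $(t-1)\Gamma$ | $\theta_t$ | $2\Delta$ | $\Delta(1+\kappa_t(-1))$ |
| $1$ | $U$ | $X_0(j)$ | $t\Gamma$ | $b-\frac12$ | $\Delta$ | $b$ if $\kappa_t(j)=1$, else $\Delta$ |
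| $2$ | $V$ | $U(j)$ | $t\Gamma$ | $b+1$ | $2\Delta$ | $\Delta(1+\kappa_t(j))$ |

Here $\theta_t=\Delta+1$ if $m$ divides $t$, and $\theta_t=b+1$ otherwise. With $V(-1)=W+\Gamma$, the adder is
$$L(j)=X_0(j)+\frac b\Delta\big(U(j)-X_0(j)\big)+\frac1\Delta\big(V(j-1)-X_0(j)\big)+m\Gamma-b-\frac32.\tag{5}$$
Its coefficients are nonnegative and sum to one.

Initially, $X_i$ has level $(i-1)\Gamma$ and offsets $0$, and $U$ has level $-\Gamma$ and offsets $\Delta$. Rows $V$ and $W$ are loaded before they are read.

The last column of the table follows by induction. The only case needing a calculation is instruction $m$. There, (5) equals $(t+m)\Gamma+d_{t+m}(j)-\frac12$ up to an error of at most $b(b+1)/\Delta\le\frac14$.

We record three properties.

- **(M1)** Every load has $-1\le\theta<F\le2\Delta$, $z\ne\theta$, $z<F$, and $z\ge\lceil z\rceil-\frac34$. All offsets lie in $\mathcal O=\{0,\dots,b,\Delta,2\Delta\}$.
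- **(M2)** Each row is loaded once per pass, and its level rises by $\Gamma$ each time. No source used by an instruction depends on a cell loaded by that instruction.
- **(M3)** At instruction $i$ of pass $t$, the number $\Psi_t$ is an affine function of the offsets of the cells not being loaded. This function depends only on $(t\bmod m,i)$. Its coefficients are nonnegative and sum to at least one.

For (M3), the rows $X_l$ with $l\ne i$ hold $d_t,\dots,d_{t+m-1}$. If $m$ divides $t$, then $\kappa_t(-1)=1$ is a constant. Otherwise, it is read from $V(n-1)$ when $i=0$, and from $W$ when $i\ge1$.

### B. The Network

Number the instructions consecutively by $I=t(m+1)+i$. Each will take four steps of the run, so $m$ passes take $p=4m(m+1)$ steps. Put $\gamma=m\Gamma/p$.

Values only increase along a CCP sequence, so a periodic mechanism needs a rising reference value. We compute this reference from the counter itself.

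For $0\le k<pb^{mn}$, let $f_k$ be the coefficient vector in (M3) for instruction $\lfloor k/4\rfloor$, multiplied by $p(\gamma+1)$. Let $y_k(x)$ be the content of cell $x$ when that instruction starts. Define
$$\chi_k=k\gamma+k+1-\sum_xf_k(x)\big(y_k(x)-k\gamma\big),\qquad\lambda_k=\frac1{1+\sum_xf_k(x)}<\frac1p .$$
Increasing $k$ by $p$ raises all levels by $p\gamma$ and, by Lemma 3, raises $\Psi$ by one. Thus $\chi_k$, like $f_k$ and $\lambda_k$, depends only on $k\bmod p$. The same holds for the affine expression
$$h_k=\lambda_k\Big(\chi_k+\sum_xf_k(x)\,x\Big).$$
If every cell $x$ in the support of $f_k$ has value $y_k(x)+k+1+g$, then
$$h_k=k\gamma+k+1+(1-\lambda_k)g.\tag{6}$$

A *ladder on* an expression $E$ is a sequence of affine nodes $E,E+\delta,E+2\delta,\dots$, called rungs $0,1,2,\dots$ and always listed in this order. We choose the small number $\delta>0$ below. A priority node climbs one rung per step, which lets it keep its place while time passes.

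The network has the following nodes.

*Timers.* There are $p$ priority nodes $Z_k$, with indices modulo $p$. The list of $Z_k$ is a ladder of $p-2$ rungs on $Z_{k+1}-\gamma$, followed by a ladder of three rungs on $h_k$.

*Ladders for loads.* A load $(\ell,\theta,F)$ in instruction $I$ has:

- an *exit ladder* of two rungs on $Z_{4I}-4I\gamma+\ell+\theta$;
- a *default ladder* of two rungs on $Z_{4I}-4I\gamma+\ell+F$;
- for each $o\in\mathcal O$, a *storage ladder* of $4m+2$ rungs on $Z_{4I+3}-(4I+3)\gamma+\ell+o$.

These expressions repeat after $m$ passes, and we reuse the same nodes. All cells of a row share them.

*Adders and cells.* Each $L(j)$ is the affine node (5). Each cell is a priority node whose list contains, in order:

1. all exit ladders of its row;
2. all storage ladders of its row, with those of each load in increasing order of $o$;
3. its source;
4. all default ladders of its row.

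Following sources always leads to an adder, so the priority nodes form no cycle. The number of nodes is
$$N_0=(m+4)n+O\big(m^3(b+m)\big).\tag{7}$$

### C. The Run

**Lemma 4.** *For a suitable $\delta>0$, the network has a run of length at least $b^{mn}$, and its encoding length is polynomial in $N_0$.*

*Proof.* We define a configuration for each step $k$ with $p\le k<pb^{mn}$.

*Configurations.* Consider the timer $Z_{k-r}$, where $0\le r<p$. For $r\le1$, it points to rung $r$ of its second ladder. For $r\ge2$, it points to rung $r-2$ of its first ladder. Its backup is the next input in its list.

For a cell, write $k=4I+r$, where instruction $I$ loads it and $1\le r\le4(m+1)$. Let $\ell,\theta,F,z$ refer to that load, and let $o$ be the resulting offset. If $z>\theta$, let $(e,e')$ be the source and default rung $0$. Otherwise, let $(e,e')$ be default rungs $0$ and $1$. The cell is configured as follows.

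| $r$ | Pointer | Backup | Height |
|---|---|---|---|
| $1$ | exit rung $0$ | exit rung $1$ | $\ell+\theta$ |
| $2$ | exit rung $1$ | $e$ | $\ell+\theta$ |
| $3$ | $e$ | $e'$ | $\ell+z$ if $z>\theta$, else $\ell+F$ |
| $\ge4$ | rung $r-4$ of storage ladder $o$ | rung $r-3$ of that ladder | $\ell+o$ |

From every node, pointers and affine equations lead to a rung on $h_k$ or $h_{k-1}$. The coefficients of such a rung sum to less than one, so each configuration is regular.

*Values for $\delta=0$.* The *height* of a node at step $k$ is its value minus $k$. We claim that the cells have the heights in the table, that $Z_{k-r}$ has height $(k-r)\gamma$ for $1\le r<p$, and that $Z_k$ has height $k\gamma+\lambda_k$.

By regularity, it suffices to check the equations. A cell not loaded by instruction $I$ stays on a storage ladder during steps $4I,\dots,4I+4$, with height equal to its content. Hence (6) applies to $h_{k-1}$ with $g=0$ and to $h_k$ with $g=-1$. This gives the claimed heights of $Z_{k-1}$ and $Z_k$.

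The same observation and (M2) show that a cell's source has height $\ell+z$ for $r=1,2,3$. Every remaining pointer is a rung attached to a timer other than $Z_k$, and its equation holds by definition.

*Comparisons.* We now check (R1) and (R2). Each comparison used will either be strict at $\delta=0$, or compare a node with another rung of the ladder it points to.

Take $H$ as in Lemma 2 for the network with $\delta=0$, and set $\delta=1/(4pH^2)$. The matrix $P$ does not depend on $\delta$, so values move by at most $1/(4H)$. This preserves comparisons of the first kind. Those of the second kind follow the order of the rungs.

*Timers.* Consider $Z_{k-r}$.

- If $r=0$, its first ladder has height $(k-p)\gamma$ and is below it. It climbs its second ladder.
- If $r=1$, its first ladder is above it by $\lambda_k$. It selects rungs $0$ and $1$ of that ladder.
- If $r\ge2$, it advances one place in its list, provided its second ladder is above it when $r\in\{p-2,p-1\}$.

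To verify the proviso, put $j=k-r$. Every cell in the support of $f_j$ has begun a new load by step $k$. By (M1) and (M2), its height is at least $y_j(x)+1$. Apply (6) with $g=r$ and use $f_j\ge0$ to obtain
$$h_j\ge j\gamma+k+1-\lambda_jr>j\gamma+k,$$
where the right side is the value of $Z_j$. This proves (R2). It also proves (R1) for $r=p-1$. For other $r$, the backup is the next rung of the same ladder.

*Cells.* Condition (R1) follows from the table and (M1).

For (R2), each ladder of the row is attached to a timer $Z_j$ for a unique $j\in(k-p,k]$. Its height is the one prescribed for the load with that timer index, plus $\lambda_k$ if $j=k$. The ladders of load $I$ thus rise into place at steps $4I$ and $4I+3$. Ladders still placed for earlier loads have height at most $\ell-\Gamma+2\Delta<\ell-1$, so they are below the cell. The other inputs behave as follows.

- At $r=1$, the first two inputs above the cell are exit rung $1$ and $e$. The source is not tied with the cell, because $z\ne\theta$.
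- At $r=2$, the first two inputs above the cell are $e$ and $e'$.
- At $r=3$, the exit ladder is below the cell. The storage ladders have just risen to heights $\ell+o'+\lambda_k$, for $o'\in\mathcal O$. By (M1) and $0<\lambda_k<\frac14$, those with $o'<o$ are below the cell and the rest are above. The cell selects rungs $0$ and $1$ of ladder $o$.
- For $4\le r<4(m+1)$, all inputs before the pointer are below the cell. It climbs one rung.
- At $r=4(m+1)$, the exit ladder of the next load rises to a height of at least $\ell+\Gamma-1>\ell+o$. The cell selects its two rungs.

In every case, the selection is the configuration at step $k+1$. The run has length $pb^{mn}-p-1\ge b^{mn}$, and all coefficients have polynomially many bits. ∎

### D. Proof of Theorem 1

Choose $m=\lceil\log N\rceil$ and $b=\lfloor N/m^4\rfloor$. Take $n$ as large as possible subject to $N_0+2\le N$. By (7), $mn=N-O(N/\log N)$. Since $b\le N$,
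$$b^{mn}\ge b^Ne^{-O(N)}\ge\Big(\frac{c_0N}{\log^4N}\Big)^N .$$

Apply Lemma 2, with $M=2^N$, to the network of Lemma 4. Let $s_0$ be any priority node. Pad the chain to $N$ states with states that move directly to the goal and are never entered. Statements (i)–(iii) follow. ∎

## VI. Conclusions

On risk-transient SSP problems with nested CVaR, the basic CCP takes $N^{(1-o(1))N}$ iterations in the worst case. Counting orderings of the states therefore gives the correct exponent, even for evaluating one policy from the risk-neutral start.

The examples use exponentially small probabilities and states with many successors, so they do not conflict with the fast convergence on grid maps reported in [1]. We have not analyzed random restarts or penalized variants of CCP.

## Appendix

Proposition 1 has no analogue for EVaR, the other risk measure used in [1].

**Proposition 2.** *For every $\varepsilon\in(0,1)$ and every $K$, there is a three-state chain, risk-transient for $\mathrm{EVaR}_\varepsilon$, on which CCP from $J_T$ satisfies $J^k(s_0)\le\frac12$ for all $k\le K$, although $J^*(s_0)=1$.*

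*Proof.* Take $0<\eta<\min\{\varepsilon^2/4,(1-\varepsilon)/3\}$. State $s_1$ costs $1$ and moves to the goal. State $s_0$ is free and moves to $s_0,s_1,s^g$ with probabilities $\varepsilon-\eta,\ \eta,\ 1-\varepsilon$.

The point mass at $s_0$ lies outside the envelope, so Assumption 1 holds. The row conditioned on avoiding the goal lies in the envelope, so $J^*(s_0)=1$.

Suppose the current value at $s_0$ is $x\in[0,1)$. The point mass at $s_1$ is also outside the envelope. Hence the unique worst-case row is an exponential tilt, with some parameter $\zeta>0$, on the boundary of the KL ball. Put
$$A=\eta e^{\zeta(1-x)},\qquad B=(1-\varepsilon)e^{-\zeta x},\qquad\Xi=\varepsilon-\eta+A+B.$$
That row is $(\varepsilon-\eta,A,B)/\Xi$, and the next iterate is $x'=A/(A+B)<1$. The boundary condition reads
$$\frac{\zeta(A+B)(x'-x)}\Xi=\log\frac\Xi\varepsilon\le\frac{A+B}\varepsilon .$$

A row giving $s_1$ probability above $\frac12$ has divergence above $\frac12\log(1/\eta)-\log2>\log(1/\varepsilon)$. Therefore $A\le\Xi/2$, which gives $\Xi\le2$ and $x'-x\le2/(\varepsilon\zeta)$.

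If $x'\ge\frac14$, then $A/B\ge\frac13$, so $\zeta\ge\Lambda:=\log\frac{1-\varepsilon}{3\eta}>0$. Since $J_T(s_0)=\eta/(1-\varepsilon+\eta)<\frac14$, induction gives
$$J^k(s_0)\le\frac14+\frac{2k}{\varepsilon\Lambda}.$$
Choose $\eta$ so small that $\varepsilon\Lambda\ge8K$. ∎
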